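\documentclass[11pt]{amsart}
\usepackage{amssymb}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\bn}{\mathbb N}
\newcommand{\bz}{\mathbb Z}
\newcommand{\br}{\mathbb R}
\newcommand{\bc}{\mathbb C}
\newcommand{\ii}{\mathrm i}
\newcommand{\eb}{\mathbf e}
\newcommand{\hb}{\widehat\beta}
\newcommand{\hg}{\widehat\gamma}
\newcommand{\tb}{\widetilde\beta}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\re}{\operatorname{Re}}

\begin{document}

\title[Exact control conditions for an implicit process]
{Exact control conditions for an implicit iterative process with errors for asymptotically quasi $I$-nonexpansive mappings in uniformly convex Banach spaces}
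\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine the step sizes and exponents for which the implicit iterative process with errors converges weakly to a common fixed point of finitely many mappings $T_j,I_j$. The mappings are uniformly Lipschitzian, satisfy the demiclosedness principle, and are asymptotically quasi $I_j$-nonexpansive, respectively asymptotically quasi-nonexpansive, with respect to their common fixed points. The errors and the asymptotic constants obey the usual summability conditions, and the steps stay away from $1$. The process converges for all such data, in all uniformly convex spaces with the Opial condition, if and only if the steps and exponents satisfy a linear Poincar\'e inequality with values in every uniformly convex space. In Hilbert spaces, and in separable uniformly convex Banach lattices with the Opial condition, this criterion reduces to a trigonometric inequality. In general it does not: we construct steps which always work in Hilbert spaces and fail in a uniformly convex space with the Opial condition.

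\vskip 0.3cm \noindent
{\it Mathematics Subject Classification}: 46B20; 46B85; 47H09; 47H10; 47J26\\
{\it Key words}: implicit iteration process with errors; asymptotically quasi $I$-nonexpansive mapping; common fixed point; Poincar\'e inequality; uniformly convex Banach space.
\end{abstract}

\maketitle

\section{Introduction}

Let $X$ be a real Banach space and $K\subset X$ a nonempty closed convex set. We write $F(S)$ for the fixed point set of a mapping $S:K\to K$, and $E$ for the identity. The following classes of mappings will be considered.

\begin{definition}
Let $T,I:K\to K$.
\begin{itemize}
\item[(i)] $I$ is \emph{asymptotically quasi-nonexpansive} if there are numbers $1\le\mu_k\to1$ with $\|I^kx-p\|\le\mu_k\|x-p\|$ for $x\in K$, $p\in F(I)$, $k\ge1$.
\item[(ii)] $T$ is \emph{asymptotically quasi $I$-nonexpansive} if there are numbers $1\le\lambda_k\to1$ with $\|T^kx-p\|\le\lambda_k\|I^kx-p\|$ for $x\in K$, $p\in F(T)\cap F(I)$, $k\ge1$.
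\item[(iii)] $T$ is \emph{uniformly $L$-Lipschitzian} if every power $T^k$ is $L$-Lipschitzian. We always take $L\ge1$.
\end{itemize}
\end{definition}

These notions go back to the asymptotically nonexpansive mappings of Goebel and Kirk \cite{GK} and to $I$-nonexpansive mappings (see \cite{Sh}). Schu \cite{Schu} approximated fixed points of asymptotically nonexpansive mappings by averaging with the powers $T^n$. Xu and Ori \cite{XO} introduced an implicit process for finitely many nonexpansive mappings. Sun \cite{Sun} adapted it to asymptotically quasi-nonexpansive mappings, and Fukhar-ud-din and Khan \cite{FK} added error terms.

Mukhamedov and Saburov \cite{MS1,MS} considered two families $\{T_j\}_{j=1}^N$, $\{I_j\}_{j=1}^N$ and the process
\begin{equation}\label{scheme}
\left\{\begin{array}{l}
x_0\in K,\\
x_n=\alpha_nx_{n-1}+\beta_nT_{j(n)}^{k(n)}y_n+\gamma_nu_n,\\
y_n=\widehat\alpha_nx_n+\hb_nI_{j(n)}^{k(n)}x_n+\hg_nv_n,
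\end{array}\right.\qquad n\ge1,
\end{equation}
in the \emph{cyclic} order $n=(k(n)-1)N+j(n)$. They proved weak convergence in uniformly convex spaces with the Opial condition \cite[Theorem 3.4]{MS}, and strong convergence under semi-compactness \cite[Theorem 3.5]{MS}. Both theorems require
\begin{equation}\label{old}
0<\inf_n\beta_n\le\sup_n\beta_n<\frac1{\sup_k\lambda_k^2\,\sup_k\mu_k^2},\qquad
0<\inf_n\hb_n\le\sup_n\hb_n<1 .
\end{equation}

For a single nonexpansive mapping, iterated without powers, a lower bound on the steps can be replaced by the divergence of a series \cite{R}. With powers this is not enough: steps that vanish at all odd exponents do not distinguish $-E$ from $E$. Sufficient conditions on general exponents, for explicit processes, were given by Bruck, Kuczumow and Reich \cite{BKR} and by Kozlowski \cite{Ko}. They ask that consecutive exponents differ by $1$ quasi-periodically.

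In this paper we find a necessary and sufficient condition. By a \emph{control} we mean arbitrary sequences $j(n)\in\{1,\dots,N\}$, $k(n)\in\bn$ and $\beta_n,\hb_n\in[0,1)$ with $\sup_n\hb_n<1$. The remaining data are subject to the following hypotheses.
\begin{itemize}
\item[(H1)] The mappings $T_j,I_j:K\to K$ are uniformly $L$-Lipschitzian, and $F=\bigcap_{j=1}^N(F(T_j)\cap F(I_j))\ne\emptyset$.
\item[(H2)] There are $1\le\lambda_k\to1$ and $1\le\mu_k\to1$ such that, for all $j$, $k$, $x\in K$ and $p\in F$,
$$\|T_j^kx-p\|\le\lambda_k\|I_j^kx-p\|,\qquad \|I_j^kx-p\|\le\mu_k\|x-p\|.$$
\item[(H3)] The coefficients in \eqref{scheme} are nonnegative, $\alpha_n+\beta_n+\gamma_n=\widehat\alpha_n+\hb_n+\hg_n=1$, the sequences $\{u_n\},\{v_n\}\subset K$ are bounded, and $\sum_n\varepsilon_n<\infty$, where
$$\varepsilon_n=\frac{\beta_n(\lambda_{k(n)}\mu_{k(n)}-1)+\gamma_n+\hg_n}{1-\beta_n}.$$
\end{itemize}
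The hypotheses of \cite{MS} imply (H1)--(H3). There (H2) is assumed in the following stronger form.
\begin{itemize}
\item[(H2$'$)] Each $I_j$ is asymptotically quasi-nonexpansive and each $T_j$ is asymptotically quasi $I_j$-nonexpansive, with sequences $\{\mu_k\}$ and $\{\lambda_k\}$.
\end{itemize}
Our results concern any sequence that satisfies \eqref{scheme}. By the contraction principle, $x_n$ exists and is unique whenever $\beta_nL^2<1$.

An \emph{interval} is a finite set $W$ of consecutive positive integers. Put
$$\beta(W)=\sum_{n\in W}\beta_n,\qquad
w_n^j=\begin{cases}\beta_n\hb_n,&j(n)=j,\\0,&j(n)\ne j.\end{cases}$$
For a finitely supported sequence $a=(a_m)_{m\in\bz}$ in a Banach space, put
$$\|a\|^2=\sum_m\|a_m\|^2,\qquad D_a(k)=\sum_m\|a_{m+k}-a_m\|^2 .$$

\begin{definition}\label{defP}
Let $Y\neq\{0\}$ be a Banach space. A control satisfies \emph{condition} $(P_Y)$ if $\sum_n\beta_n=\infty$ and for each $\varepsilon>0$ there is $\tau>0$ such that
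\begin{equation}\label{P}
D_a(1)\le\varepsilon\|a\|^2+\sum_{n\in W}w_n^jD_a(k(n))
\end{equation}
for all $j$, all intervals $W$ with $\beta(W)\ge\tau$, and all finitely supported $a:\bz\to Y$.

It satisfies \emph{condition} $(R)$ if $\sum_n\beta_n=\infty$ and there is $\tau>0$ such that, for all $j$ and all intervals $W$ with $\beta(W)\ge\tau$,
\begin{equation}\label{R}
\sum_{n\in W}w_n^j\,|1-z^{k(n)}|^2\ge1\qquad(z\in\bc,\ |z|=1,\ \re z\le0).
\end{equation}
\end{definition}

Under (H1)--(H3), and with demiclosedness assumed in the statements on weak convergence, we prove the following.
\begin{itemize}
\item[(A)] Both convergence theorems of \cite{MS} hold in $X$ with $(P_X)$ in place of \eqref{old} and of the cyclic order (Theorems \ref{weak} and \ref{strong}). For instance, in the cyclic order with $\inf_n\hb_n>0$, any nonincreasing steps with $\sum_n\beta_n=\infty$ may be used.
\item[(B)] Let $\sup_n\beta_n<1$. Weak convergence holds for all data in all uniformly convex spaces with the Opial condition if and only if $(P_Y)$ holds for every uniformly convex $Y$. For Hilbert spaces, and for separable uniformly convex Banach lattices with the Opial condition, the exact condition is $(R)$ (Theorem \ref{criterion}). These equivalences remain true under (H2$'$) if $N=1$ or, more generally, if the control is balanced in the sense of Definition \ref{defconv}.
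\item[(C)] The two criteria are different. There is a control with $N=1$ and $k(n)=n$ which satisfies $(R)$ and for which the process can diverge weakly in a uniformly convex space with the Opial condition (Theorem \ref{separation}).
\end{itemize}
The divergent examples in (B) and (C) use nonzero summable errors, as \eqref{scheme} permits.

Condition $(P_Y)$ is a relative of the vector-valued spectral gaps studied by Pisier \cite{P} and by Mendel and Naor \cite{MN}, and $(R)$ is related to Kazhdan sets in $\bz$ \cite{BG}. That (C) might be true was suggested by the recent preprint \cite{SR}, which uses expanders of large girth to produce a super-reflexive space whose sphere does not embed uniformly into Hilbert space. Our problem involves Cayley graphs of $\bz$, which have many cycles of length four, and we give a construction that does not rely on \cite{SR}. It borrows the use of random generators from \cite{AR}, and the use of random partitions to obtain local Hilbertian structure from work such as \cite{CMM}.

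\section{Preliminaries}

A Banach space satisfies the \emph{Opial condition} \cite{O} if $x_n\rightharpoonup x$ and $y\ne x$ imply $\liminf\|x_n-x\|<\liminf\|x_n-y\|$.

\begin{definition}
Let $S:K\to K$.
\begin{itemize}
\item[(i)] $E-S$ is \emph{demiclosed at zero} if $x_n\rightharpoonup x$ and $x_n-Sx_n\to0$ imply $Sx=x$.
\item[(ii)] $S$ is \emph{semi-compact} if every bounded sequence with $x_n-Sx_n\to0$ has a norm convergent subsequence.
\end{itemize}
A \emph{uniform embedding} is an injection which is uniformly continuous together with its inverse.
\end{definition}

We shall use Kirszbraun's theorem, that a Lipschitz mapping from a subset of a Hilbert space to a Hilbert space extends to the whole space with the same constant, and the following known results.

\begin{lemma}[see \cite{Xu}]\label{xu}
Let $B$ be a ball centred at $0$ in a uniformly convex space. There is a continuous strictly increasing $g:[0,\infty)\to[0,\infty)$ with $g(0)=0$ such that, for $x,y\in B$ and $t\in[0,1]$,
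$$\|(1-t)x+ty\|^2\le(1-t)\|x\|^2+t\|y\|^2-t(1-t)g(\|x-y\|).$$
\end{lemma}

\begin{lemma}[see \cite{TX}]\label{tx}
If $a_n,b_n,c_n\ge0$, $\sum(b_n+c_n)<\infty$ and $a_{n+1}\le(1+b_n)a_n+c_n$, then $\{a_n\}$ converges.
\end{lemma}

\begin{lemma}\label{facts}
\begin{itemize}
\item[(i)] {\rm(Day \cite{D})} If $Y$ is uniformly convex, then so is $\ell_2(Y)$.
\item[(ii)] {\rm(James \cite{J}, Enflo \cite{En})} Suppose that there is $c<2$ such that $\min\{\|x+y\|,\|x-y\|\}\le c$ on the unit ball of a Banach space. Then the space has an equivalent uniformly convex norm.
\item[(iii)] {\rm(Odell and Schlumprecht \cite{OS}, Chaatit \cite{Ch}; see \cite[Chapter 9]{BL})} The unit ball of a separable uniformly convex Banach lattice embeds uniformly into a Hilbert space.
\end{itemize}
\end{lemma}

The next proposition shows how $(P_Y)$ can be checked.

\begin{proposition}\label{check}
\begin{itemize}
\item[(i)] If $Y\ne\{0\}$ is a Hilbert space, then $(P_Y)$ is equivalent to $(R)$.
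\item[(ii)] Let the order be cyclic, $\inf_n\hb_n>0$, $\sum_n\beta_n=\infty$, and $\beta_{n+1}\le C\beta_n$ for some $C\ge1$ and all $n$. Then $(P_Y)$ holds for every $Y$.
\end{itemize}
\end{proposition}

\begin{proof}
(i) By Parseval's identity, \eqref{P} holds for all $a$ if and only if
\begin{equation}\label{Pz}
|1-z|^2\le\varepsilon+\sum_{n\in W}w_n^j|1-z^{k(n)}|^2\qquad(|z|=1).
\end{equation}
Taking $\varepsilon=1$ gives \eqref{R}.

Conversely, assume $(R)$ and fix $\varepsilon>0$. There is $m_0\in\bn$ such that each $z$ with $|1-z|^2>\varepsilon$ has a power $z^m$, $m\le m_0$, with $\re z^m\le0$. Since $|1-z^{mk}|\le m|1-z^k|$, the sum in \eqref{Pz} is at least $m_0^{-2}$ for such $z$ whenever $\beta(W)\ge\tau$. An interval with $\beta(W)\ge4m_0^2(\tau+1)$ contains $4m_0^2$ disjoint intervals of $\beta$-mass at least $\tau$, so it satisfies \eqref{Pz}.

(ii) Fix $j$ and $W$, and let $W'$ consist of those $n$ with $j(n)=j$ and $[n,n+2N-1]\subset W$. Put $m_n=\min\{w_n^j,w_{n+N}^j\}$ and $b=\inf_n\hb_n$. The triangle inequality gives $D_a(1)\le2D_a(k)+2D_a(k+1)$, and $k(n+N)=k(n)+1$. Hence
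$$\sum_{n\in W}w_n^jD_a(k(n))\ge\frac14D_a(1)\sum_{n\in W'}m_n .$$
For $n\in W'$ we have $m_n\ge bC^{-2N}N^{-1}\beta([n+N,n+2N-1])$, and these intervals cover all but at most $3N$ points of $W$. So $\sum_{W'}m_n\ge4$ when $\beta(W)$ is large.
\end{proof}

For (C) we need a function which decays faster than every exponential and can nevertheless be approximated economically by sums of exponentials.

\begin{lemma}\label{expo}
Let $\kappa=73/72$. There are a uniformly continuous function $\varphi$ on $[0,\infty)$, with $\varphi(0)=1$ and $0\le\varphi(t)\le e^{-t}$, and finite sums $\varphi_l(t)=\sum_ia_{l,i}e^{-s_{l,i}t}$, $l\ge0$, such that, with $n_l=2^{l+1}$,
$$s_{l,i}\ge\kappa^l,\qquad\sum_i|a_{l,i}|\le9^{n_l},\qquad0\le\varphi_l-\varphi\le2^{1-n_l}.$$
In particular, $\varphi(t)\le9^{n_l}e^{-\kappa^lt}$ for every $l$.
\end{lemma}

\begin{proof}
Let $B_n(x)=\sum_{i=n}^{2n}\binom{2n}{i}x^i(1-x)^{2n-i}$. This polynomial is divisible by $x^n$, and the absolute values of its coefficients add up to at most $9^n$. For $x\in[0,1]$ it is the probability of at least $n$ successes in $2n$ trials. Therefore $0\le B_n\le1$ and
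$$1-B_n(x)\le\binom{2n}n(1-x)^n\le(4(1-x))^n.$$
Define
$$\varphi_0(t)=e^{-t},\qquad\varphi_{l+1}(t)=\varphi_l(t)\,B_{n_l}\bigl(e^{-\kappa^lt/(72n_l)}\bigr).$$
The bounds on the exponents and coefficients follow by induction. With $n=n_l$ and $y=\kappa^lt$, the inequality $e^{-y}y^n\le n^n$ gives
$$0\le\varphi_l(t)-\varphi_{l+1}(t)\le9^ne^{-y}\Bigl(\frac{y}{18n}\Bigr)^n\le2^{-n}.$$
Thus $\varphi_l$ decreases uniformly to a function $\varphi$ with the stated properties.
\end{proof}

\section{Main results}

We begin with the convergence theorems. The first lemma follows the usual quasi-Fej\'er argument, keeping track of the weights. We abbreviate $T_{(n)}=T_{j(n)}^{k(n)}$ and $I_{(n)}=I_{j(n)}^{k(n)}$. The letter $C$ denotes constants independent of $n$.

\begin{lemma}\label{energy}
Let $X$ be uniformly convex, assume {\rm(H1)--(H3)}, and let $\{x_n\}$ satisfy \eqref{scheme}. Then $\lim_n\|x_n-p\|$ exists for each $p\in F$. Moreover, for a function $g$ as in Lemma \ref{xu},
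\begin{equation}\label{sum}
\sum_n\beta_ng(\|x_{n-1}-T_{(n)}y_n\|)+\sum_n\beta_n\hb_ng(\|x_n-I_{(n)}x_n\|)<\infty .
\end{equation}
\end{lemma}

\begin{proof}
After a translation, $p=0$. Put $\kappa_n=\lambda_{k(n)}\mu_{k(n)}$. We have $\|y_n\|\le\kappa_n\|x_n\|+C\hg_n$ and $\|T_{(n)}y_n\|\le\kappa_n\|y_n\|$. Consequently
$$(1-\beta_n\kappa_n^2)\|x_n\|\le(1-\beta_n)\|x_{n-1}\|+C(\gamma_n+\hg_n).$$
Since $1-\beta_n\kappa_n^2\ge(1-\beta_n)(1-C\varepsilon_n)$, for large $n$ we obtain
$$\|x_n\|\le(1+C\varepsilon_n)\|x_{n-1}\|+C\varepsilon_n.$$
By Lemma \ref{tx} the limit exists. In particular, all the sequences in \eqref{scheme} are bounded.

Lemma \ref{xu} now gives
\begin{align*}
\|T_{(n)}y_n\|^2&\le\|x_n\|^2-\hb_n(1-\hb_n)g(\|x_n-I_{(n)}x_n\|)+C(\kappa_n-1+\hg_n),\\
\|x_n\|^2&\le(1-\beta_n)\|x_{n-1}\|^2+\beta_n\|T_{(n)}y_n\|^2\\
&\qquad-\beta_n(1-\beta_n)g(\|x_{n-1}-T_{(n)}y_n\|)+C\gamma_n .
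\end{align*}
Insert the first inequality into the second and divide by $1-\beta_n$. It follows that
\begin{multline*}
\beta_ng(\|x_{n-1}-T_{(n)}y_n\|)+\beta_n\hb_n(1-\hb_n)g(\|x_n-I_{(n)}x_n\|)\\
\le\|x_{n-1}\|^2-\|x_n\|^2+C\varepsilon_n .
\end{multline*}
Summation proves \eqref{sum}, because $\sup_n\hb_n<1$.
\end{proof}

The next proposition is where the Poincar\'e inequality enters.

\begin{proposition}\label{regular}
In the setting of Lemma \ref{energy}, suppose that $(P_Y)$ holds for a Banach space $Y$ into which the unit ball of $X$ embeds uniformly; the choice $Y=X$ is allowed. Then
$$\lim_n\|x_n-T_jx_n\|=\lim_n\|x_n-I_jx_n\|=0,\qquad j=1,\dots,N.$$
\end{proposition}

\begin{proof}
Fix $j$ and let $S$ be $T_j$ or $I_j$. For $\tau>0$, let $W_m$ be the shortest interval starting at $m+1$ with $\beta(W_m)\ge\tau$. Then $\beta(W_m)\le\tau+1$. We first show that, for each fixed $\tau$,
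\begin{equation}\label{window}
\sum_{n\in W_m}w_n^j\|x_m-S^{k(n)}x_m\|\to0\qquad(m\to\infty).
\end{equation}
For $t$ in a bounded range and any $\delta>0$ we have $t\le\delta+Cg(t)/g(\delta)$. Hence \eqref{sum} implies
$$\sum_{n\in W_m}\beta_n\|x_{n-1}-T_{(n)}y_n\|\to0,\qquad\sum_{n\in W_m}\beta_n\hb_n\|x_n-I_{(n)}x_n\|\to0 .$$
As $x_n-x_{n-1}=\beta_n(T_{(n)}y_n-x_{n-1})+\gamma_n(u_n-x_{n-1})$, we get $\max_{n\in W_m}\|x_n-x_m\|\to0$. Now \eqref{window} follows from
\begin{align*}
\|x_m-I_{(n)}x_m\|&\le(1+L)\|x_m-x_n\|+\|x_n-I_{(n)}x_n\|,\\
\|x_m-T_{(n)}x_m\|&\le\|x_m-x_{n-1}\|+\|x_{n-1}-T_{(n)}y_n\|\\
&\qquad+L\bigl(\|x_m-x_n\|+\hb_n\|x_n-I_{(n)}x_n\|+C\hg_n\bigr).
\end{align*}

Suppose that $\|x_m-Sx_m\|\ge\delta>0$ for infinitely many $m$, and consider only those $m$. All the points $S^ix_m$ lie in one ball. Let $h$ be a uniform embedding of this ball into the unit ball of $Y$, with modulus of continuity $\omega$. Choose $\delta'\in(0,1)$ such that $\|x-y\|\ge\delta/(2L)$ implies $\|h(x)-h(y)\|\ge\delta'$. Take $\tau$ from $(P_Y)$ with $\varepsilon=\delta'^2/4$, and then an integer $q\ge2$ with $2(\tau+1)/q<\delta'^2/4$.

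By \eqref{window} there are $\eta_m\to0$ such that the set
$$G_m=\{n\in W_m:\ j(n)=j,\ \|x_m-S^{k(n)}x_m\|\le\eta_m\}$$
satisfies $\sum_{W_m\setminus G_m}w_n^j\to0$. Applying \eqref{P} to a sequence with one nonzero term shows that $\sum_{W_m}w_n^j\ge1/2$. So $G_m\ne\emptyset$ for large $m$. Let $k=\max\{k(n):n\in G_m\}$ and $x=x_m$.

We have $\|S^{qk}x-x\|\le qL\eta_m$. Thus, for $0\le i<qk$,
\begin{align*}
\delta&\le\|S^{qk+1}x-S^{qk}x\|+(1+L)qL\eta_m\\
&\le L\|S^{i+1}x-S^ix\|+(1+L)qL\eta_m .
\end{align*}
Put $a_i=h(S^ix)$ for $0\le i<qk$, and $a_i=0$ otherwise. For large $m$ we obtain
$$D_a(1)\ge(qk-1)\delta'^2\ge qk\,\delta'^2/2.$$
On the other hand, $\|a\|^2\le qk$, all $D_a(k(n))$ are at most $4qk$, and
$$D_a(k(n))\le qk\,\omega(L\eta_m)^2+2k\qquad(n\in G_m).$$
Dividing \eqref{P} by $qk$ and letting $m\to\infty$ gives $\delta'^2/2\le\delta'^2/4+2(\tau+1)/q$. This contradicts the choice of $q$.
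\end{proof}

We can now state the weak and the strong convergence theorems.

\begin{theorem}\label{weak}
Let $X$ be a uniformly convex Banach space with the Opial condition. Assume {\rm(H1)--(H3)}, and let all $E-T_j$, $E-I_j$ be demiclosed at zero. Suppose that the control satisfies $(P_X)$ or, more generally, $(P_Y)$ for a space $Y$ into which the unit ball of $X$ embeds uniformly. Then every sequence satisfying \eqref{scheme} converges weakly to a point of $F$.
\end{theorem}

\begin{proof}
The sequence is bounded and $X$ is reflexive. By Proposition \ref{regular} and demiclosedness, every weak subsequential limit lies in $F$. If $p\neq p'$ were two such limits, Lemma \ref{energy} and the Opial condition would give
$$\lim_n\|x_n-p\|<\lim_n\|x_n-p'\|<\lim_n\|x_n-p\|.\qedhere$$
\end{proof}

\begin{theorem}\label{strong}
Let $X$ be uniformly convex, assume {\rm(H1)--(H3)}, and let the control be as in Theorem \ref{weak}. If one of the mappings $T_j,I_j$ is semi-compact, then every sequence satisfying \eqref{scheme} converges in norm to a point of $F$.
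\end{theorem}

\begin{proof}
By Proposition \ref{regular}, a subsequence converges in norm to some $p\in K$, and $p\in F$ by continuity. Since $\lim_n\|x_n-p\|$ exists, it is $0$.
\end{proof}

Proposition \ref{check} and Lemma \ref{facts}(iii) give two explicit cases.

\begin{corollary}\label{explicit}
The assumption on the control in Theorems \ref{weak} and \ref{strong} is fulfilled in each of the following cases:
\begin{itemize}
\item[(i)] the order is cyclic, $\inf_n\hb_n>0$, $\sum_n\beta_n=\infty$, and $\beta_{n+1}\le C\beta_n$ for some $C$ and all $n$;
\item[(ii)] $X$ is a Hilbert space or a separable uniformly convex Banach lattice, and $(R)$ holds.
\end{itemize}
\end{corollary}

We turn to the converse.

\begin{definition}\label{defconv}
A control is \emph{convergent} on a class of Banach spaces if, in every space of the class, every sequence satisfying \eqref{scheme} converges weakly to a point of $F$ whenever (H1)--(H3) hold and all $E-T_j$, $E-I_j$ are demiclosed at zero.

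A control is \emph{balanced} if, for each $j$, the sum $\sum_{n\in W,\,j(n)=j}\beta_n$ tends to infinity as $\beta(W)\to\infty$, uniformly over intervals $W$. This is automatic for $N=1$.
\end{definition}

\begin{proposition}\label{diverge}
Let $\sup_n\beta_n<1$ and $\sum_n\beta_n=\infty$, and suppose that $(P_Y)$ fails for a uniformly convex space $Y$. Then there are a uniformly convex space $X$ with the Opial condition, and data on $K=X$ satisfying {\rm(H1)--(H3)} with $\lambda_k=\mu_k=1$ and with all $E-T_j$, $E-I_j$ demiclosed at zero, for which a solution of \eqref{scheme} does not converge weakly. If $Y=\br$, then $X=\ell_2$. If the control is balanced, {\rm(H2$'$)} can be arranged as well.
\end{proposition}

\begin{proof}
The mapping $I$ will act, on suitable long intervals, so weakly that it is hardly noticed by the process. During these intervals a retraction $T$ will carry the iterates slowly away from their weak limit and back.

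\emph{Step 1: the intervals.} As $(P_Y)$ fails and $D_a(1)\le4\|a\|^2$, there are $\varepsilon>0$, an index $j$, and pairs $(W,a)$ with $\beta(W)$ arbitrarily large such that
$$\|a\|=1,\qquad D_a(1)>\varepsilon,\qquad\sum_{n\in W}w_n^jD_a(k(n))<4.$$
Let $\mathcal J=\{j\}$ if the control is balanced, and $\mathcal J=\{1,\dots,N\}$ otherwise. Put $\tb_n=\beta_n$ if $j(n)\in\mathcal J$, and $\tb_n=0$ if not. Let $r_n=\tb_n/(1-\tb_n)$ and $r^*=\sup_nr_n<\infty$. In both cases $\sum_Wr_n$ is arbitrarily large for our pairs.

Cut such a $W$ into many subintervals, discard the early ones, and select the one with the smallest sum. In this way we obtain successive nonadjacent intervals $W_1,W_2,\dots$ and sequences $a^i$ with $\|a^i\|=1$, $D_{a^i}(1)>\varepsilon$ and
$$t_i:=\sum_{n\in W_i}r_n\in[2^i,2^i+r^*],\qquad\sum_{n\in W_i}w_n^jD_{a^i}(k(n))\le8^{-i}.$$
Since $w_n^j\le r_n$, the Cauchy--Schwarz inequality yields
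\begin{equation}\label{cheap}
\sum_i\sum_{n\in W_i}w_n^jD_{a^i}(k(n))^{1/2}<\infty .
\end{equation}

\emph{Step 2: the space.} We may assume that $a^i$ is supported in $[0,m_i]$. Let $Y_i$ be the $\ell_2$-sum of $M_i$ copies of the span of its values, where $M_i>m_i+\max_{W_i}k(n)$. The isometry
$$U_i(y_0,\dots,y_{M_i-1})=(-y_{M_i-1},y_0,\dots,y_{M_i-2})$$
has no nonzero fixed vector. Regarded as an element of $Y_i$, the sequence $a^i$ is a unit vector $f_i$, and $\|U_i^kf_i-f_i\|^2=D_{a^i}(k)$ for $k\le\max_{W_i}k(n)$.

Let $E_i$ and $\Theta_i$ be Euclidean planes. Fix a unit vector $e_i\in E_i$ and identify $\Theta_i$ with $\bc$. Put
$$Z=\Bigl(\bigoplus_{i\ge1}(Y_i\oplus_2E_i\oplus_2\Theta_i)\Bigr)_{\ell_2},\qquad X=\br e_0\oplus_2Z\oplus_2\ell_2 .$$
The space $X$ is isometric to a subspace of $\ell_2(Y)$, so it is uniformly convex. It is an $\ell_2$-sum of finite-dimensional spaces. Hence $\liminf\|x_n+x\|^2=\liminf\|x_n\|^2+\|x\|^2$ for weakly null $\{x_n\}$, which gives the Opial condition. For $Y=\br$ it is $\ell_2$.

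Let $V:Z\to Z$ act as $U_i$ on $Y_i$, and as the rotation through $\theta_i=2^{-i}/\sum_{n\le\max W_i}k(n)$ on $E_i$ and $\Theta_i$. This isometry has no nonzero fixed vector.

\emph{Step 3: the mapping $I$.} Write points of $X$ as $x=(s,y,t)$. Put $\rho(y)=\varepsilon^{-1/2}\|Vy-y\|$, and let $s'$ be the point of $[-\rho(y),\rho(y)]$ nearest to $s$. Define
$$Gx=\bigl(s',Vy,(s-s',t_1,t_2,\dots)\bigr),\qquad\widetilde Vx=\bigl(s,Vy,(0,t_1,t_2,\dots)\bigr).$$
The mapping $G$ is Lipschitz, and $\|x\|/\sqrt2\le\|Gx\|\le\|x\|$. Thus $Ix=\|x\|Gx/\|Gx\|$, $I0=0$, defines a norm preserving Lipschitz mapping.

The range of $I$ lies in the cone $A=\{|s|\le\rho(y)\}$, and $I=\widetilde V$ on $A$. So $I^k=\widetilde V^{k-1}I$, and $I$ is uniformly Lipschitzian.

Suppose that $x_n\rightharpoonup x$ and $x_n-Ix_n\to0$. The points $x_n'=Ix_n\in A$ converge weakly to $x$, and $\widetilde Vx_n'-x_n'=Ix_n'-Ix_n\to0$. Hence $\widetilde Vx=x$. By the definition of $A$, the $e_0$-coordinates of $x_n'$ tend to $0$. It follows that $x=0$. So $E-I$ is demiclosed at zero and $F(I)=\{0\}$.

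\emph{Step 4: the trajectory.} Let $B$ be the closed span of $e_0$ and all $e_i,f_i$, and let $\Theta=(\bigoplus_i\Theta_i)_{\ell_2}$. Then $H=B\oplus\Theta$ is a Hilbert space. Norming functionals of the vectors $f_i$ provide a linear projection $\Pi:X\to H$ of norm one. The circular arcs
$$b_i(\psi)=\frac{1+\cos\psi}2e_i+\frac{1-\cos\psi}2e_{i+1}+\frac{\sin\psi}2(e_0+f_i),\qquad0\le\psi\le\pi,$$
lie on the unit sphere of $B$, and $\|b_i'\|=\|b_i''\|\le1$.

Put $\eta_i=\pi/(t_i+3)<1$. For $n\in W_i$ define
$$\psi_n=\eta_i\Bigl(1+\sum_{l\in W_i,\,l\le n}r_l\Bigr)\in[\eta_i,\pi-2\eta_i],$$
$$\xi_n=(1-\tb_n)\xi_{n-1}+\tb_n\eta_ie^{\ii(\psi_n/\eta_i+1)}\in\Theta_i ,$$
where the recursion starts from $0$ at the beginning of $W_i$. Set
$$x_n=b_i(\psi_n)+\xi_n\quad(n\in W_i),\qquad x_n=e_i\quad(\max W_{i-1}<n<\min W_i),$$
with $\max W_0=-1$. Along the gaps between the intervals, $x_n\rightharpoonup0$. Each $W_i$ contains an $n$ with $|\psi_n-\pi/2|\le(r^*+1)\eta_i$, and along these indices the $e_0$-coordinate tends to $1/2$. So $\{x_n\}$ does not converge weakly.

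We claim that
\begin{equation}\label{lag}
|\xi_n-\eta_ie^{\ii\psi_n/\eta_i}|\ge c\eta_i\quad(n\in W_i),\qquad c=\tfrac13(1-\cos\tfrac12).
\end{equation}
Indeed,
$$\eta_i^{-1}e^{-\ii\psi_n/\eta_i}\xi_n=\sum_{l\in W_i,\,l\le n}p_le^{\ii(1-\sigma_l)},$$
where $p_l=\tb_l\prod_{l<m\le n}(1+r_m)^{-1}$ and $\sigma_l=\sum_{l<m\le n}r_m$. The weights $p_l$ have sum at most $1$. Those with $\sigma_l\ge1/2$ have sum at most $(1+1/2)^{-1}=2/3$. For the others, $\cos(1-\sigma_l)\le\cos\frac12$. So the real part of the sum is at most $1-c$, which proves \eqref{lag}.

\emph{Step 5: the mapping $T$.} Define $\chi_i:\bc\to\Theta_i$ by
$$\chi_i(\varrho e^{\ii\psi})=\varrho\min\{\eta_i,\psi,\pi-\psi\}e^{\ii\psi/\eta_i}\qquad(\varrho\ge0,\ 0\le\psi\le\pi),$$
and $\chi_i=0$ on the lower half-plane. It is $3$-Lipschitz, vanishes on $\br$, and satisfies $|\chi_i(\zeta)|\le\eta_i|\zeta|$. For $b\in B$ let
$$\chi(b)=\Bigl(\chi_i\bigl(\langle b,e_i-e_{i+1}\rangle+2\ii\langle b,f_i\rangle\bigr)\Bigr)_{i\ge1}\in\Theta .$$
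The mapping $\chi$ is Lipschitz and positively homogeneous. Since $\eta_i\to0$, it takes weakly convergent sequences to norm convergent ones. Its graph $\Gamma=\{b+\chi(b):b\in B\}$ is therefore a weakly sequentially closed cone. Moreover, $\chi(e_i)=0$, and
$$\chi(b_i(\psi))=\eta_ie^{\ii\psi/\eta_i}\in\Theta_i\qquad(\eta_i\le\psi\le\pi-\eta_i).$$

Put $J=0$ on $\Gamma$, and $J(x_n)=b_i(\psi_n+\eta_i)-b_i(\psi_n)$ for $n\in W_i$. We check that $J$ is Lipschitz on this set. For $n,m$ in the same $W_i$ we have $\|J(x_n)-J(x_m)\|\le2\|x_n-x_m\|$, because $b_i$ is a circular arc. For all other pairs use the Lipschitz mapping $\Delta(b+\xi)=\xi-\chi(b)$. It vanishes on $\Gamma$. For $n\in W_i$, the vector $\Delta(x_n)$ lies in $\Theta_i$ and has norm at least $c\eta_i$ by \eqref{lag}, whereas $\|J(x_n)\|\le\eta_i$. So $\|J(x)-J(x')\|\le(2/c)\|\Delta(x)-\Delta(x')\|$ for these pairs.

Extend $J$ to a Lipschitz mapping $H\to B$ by Kirszbraun's theorem. For $x=b+\xi\in H$ put
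$$Q_0x=b+J(x)+\chi(b+J(x)),$$
and let $Qx$ be the point nearest to $Q_0x$ in the ball of $H$ with centre $0$ and radius $\|x\|$. Then $T=Q\Pi$ is a Lipschitz retraction of $X$ onto $\Gamma$, and $\|Tx\|\le\|x\|$. Thus $T^k=T$ for all $k\ge1$. As $\Gamma$ is weakly sequentially closed, $E-T$ is demiclosed at zero.

Take $I_j=I$ and $I_l=E$ for $l\ne j$. Take $T_l=T$ for $l\in\mathcal J$ and $T_l=E$ otherwise. Then $F=\{0\}$, and (H1) and (H2) hold with $\lambda_k=\mu_k=1$. If $\mathcal J=\{j\}$, then (H2$'$) holds too.

\emph{Step 6: the errors.} Let $d_n=x_n-(1-\tb_n)x_{n-1}-\tb_nTx_n$. For $n\in W_i$,
$$Q_0x_n=b_i(\psi_n+\eta_i)+\eta_ie^{\ii(\psi_n/\eta_i+1)}.$$
This vector has norm $(1+\eta_i^2)^{1/2}$, and $\|x_n\|\ge1$. So $\|Tx_n-Q_0x_n\|\le\eta_i^2$.

If also $n-1\in W_i$, then $(1-\tb_n)(\psi_n-\psi_{n-1})=\tb_n\eta_i$. Taylor's formula at $\psi_n$ and the recursion for $\xi_n$ give $\|d_n\|\le2r_n\eta_i^2$. At the first index of $W_i$, and at the first index after $W_i$, we have $\|d_n\|\le C\eta_i$. All other $d_n$ vanish, since $Te_i=e_i$. Hence $\sum_n\|d_n\|\le C\sum_i\eta_i<\infty$.

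Put $\hg_n=0$, $v_n=0$ and $y_n=(1-\hb_n)x_n+\hb_nI_{(n)}x_n$. Every $x_n$ lies in $A$, because $\|U_if_i-f_i\|^2>\varepsilon$. Thus $I^kx_n=\widetilde V^kx_n$. By \eqref{cheap} and the choice of the angles $\theta_i$,
$$\sum_n\beta_n\|y_n-x_n\|=\sum_nw_n^j\|\widetilde V^{k(n)}x_n-x_n\|<\infty .$$
It follows that the vectors $z_n=x_n-(1-\beta_n)x_{n-1}-\beta_nT_{(n)}y_n$ satisfy $\sum_n\|z_n\|<\infty$.

Choose $c'>0$ so small that $\gamma_n=c'\|z_n\|\le1-\beta_n$ for all $n$. Put $\alpha_n=1-\beta_n-\gamma_n$, $\widehat\alpha_n=1-\hb_n$ and $u_n=x_{n-1}+z_n/\gamma_n$, with $u_n=x_{n-1}$ if $z_n=0$. Then \eqref{scheme} and (H3) hold.
\end{proof}

We arrive at the characterization.

\begin{theorem}\label{criterion}
Consider a control with $\sup_n\beta_n<1$.
\begin{itemize}
\item[(i)] It is convergent on the class of all uniformly convex spaces with the Opial condition if and only if it satisfies $(P_Y)$ for every uniformly convex $Y$.
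\item[(ii)] It is convergent on Hilbert spaces if and only if it satisfies $(R)$. The same is true for the class of separable uniformly convex Banach lattices with the Opial condition.
\end{itemize}
If the control is balanced, in particular if $N=1$, both assertions remain true when {\rm(H2)} is replaced by {\rm(H2$'$)} in Definition \ref{defconv}.
\end{theorem}

\begin{proof}
Sufficiency follows from Theorem \ref{weak} and Corollary \ref{explicit}(ii).

If $\sum_n\beta_n<\infty$, take $X=\br$, $T_j=I_j=-E$, $x_0=1$ and no errors. Then $F=\{0\}$ and $x_n\ge x_{n-1}(1-\beta_n)/(1+\beta_n)$, so $x_n\not\to0$.

If $\sum_n\beta_n=\infty$, necessity follows from Proposition \ref{diverge}. For (ii) we apply it with $Y=\br$ and use Proposition \ref{check}(i).
\end{proof}

It remains to show that the criteria in (i) and (ii) differ. For this we need one more construction. Let $\eb_m$ denote the unit vectors of the space $c_{00}(\bz)$ of finitely supported real sequences.

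\begin{proposition}\label{norm}
There is a constant $C_0$ with the following property. Given $\tau,n_0\in\bn$ and $\eta>0$, there are integers $M,d_0>n_0$, sets of integers $A_l\subset(lM,(l+1)M]$ of cardinality $d_0$, $l=1,\dots,\tau$, and a translation invariant norm on $c_{00}(\bz)$ such that:
\begin{itemize}
\item[(a)] $d_0^{-1}\sum_{k\in A_l}|1-z^k|^2\ge1$ for every $l$, whenever $|z|=1$ and $\re z\le0$;
\item[(b)] $\|f+f'\|^2+\|f-f'\|^2\le3.8\,(\|f\|^2+\|f'\|^2)$ for all $f,f'$;
\item[(c)] $\|\eb_0\|\le C_0$, $\|\eb_1-\eb_0\|\ge1/\sqrt3$, and $\|\eb_k-\eb_0\|\le\eta$ for all $k\in\bigcup_lA_l$.
\end{itemize}
\end{proposition}

\begin{proof}
Let $R\ge1$ be a parameter which will be chosen in terms of $\eta$ alone. We take $d_0$ large in terms of $R,\tau,n_0$, and put
$$d=\tau d_0,\quad M=\lfloor e^{d_0/100}\rfloor,\quad r=\lfloor d^{1/3}\rfloor,\quad t_*=\lfloor d^{1/4}\rfloor,\quad\Lambda=2^{t_*}+1 .$$

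\emph{Step 1: the sets $A_l$.} Choose integers $k_1,\dots,k_d$ independently, $d_0$ of them uniformly in each interval $(lM,(l+1)M]$. Let $A_l$ be the $l$-th group.

If $\re z\le0$, the expectation of $z^{k_i}$ has modulus at most $2/M$. By Hoeffding's inequality, the average of $\re z^{k_i}$ over one group exceeds $2/M+1/4$ with probability at most $e^{-d_0/32}$. Apply this on a net of the half-circle with angular mesh $1/(8(\tau+1)M)$, which has $O(\tau M)$ points. With probability tending to $1$ as $d_0\to\infty$, all group averages are then at most $1/2$ on the whole half-circle. This gives (a).

For $\nu\in\bz^d$ let $h(\nu)=\sum_i\nu_ik_i$. Call $\nu$ \emph{small} if $|\supp\nu|\le2r$ and $\|\nu\|_\infty\le2\Lambda r$. The number of differences of small vectors is at most
$$\bigl(d(8\Lambda r+1)\bigr)^{4r}=e^{O(d^{7/12})}=o(M).$$
For each $\nu\ne0$, the probability that $h(\nu)\in\{0,1\}$ is at most $2/M$. Hence we can fix the $k_i$ so that (a) holds and
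\begin{equation}\label{unique}
h\text{ is injective on small vectors and omits the value }1\text{ on them.}
\end{equation}
In particular, the $k_i$ are distinct.

Define $\ell(m)=|\supp\nu|+\|\nu\|_1$ if $m=h(\nu)$ with $\|\nu\|_1\le r$, and $\ell(m)=\infty$ if there is no such $\nu$. For $s\ge1$ and $c\in c_{00}(\bz)$ put
$$K_s(m)=e^{-s\ell(m)/R},\qquad Q_s(c)=\|c\|_2^2+\sum_{u,v}c_uc_vK_s(u-v).$$

\emph{Step 2: $Q_s(c)\ge0$ whenever $|\supp c|\le\Lambda$.} Let $S=\supp c$ and $\sigma=s/R$. Keep each index $i\le d$ independently with probability $e^{-\sigma}$. Call $\nu$ \emph{allowed} if all indices of its support are kept.

Join $u,v\in S$ by an edge if $u-v=h(\nu)$ for an allowed $\nu$ with $\|\nu\|_1\le r$. In this case put $\mathcal A(u,v)=e^{-\sigma\|\nu\|_1}$; otherwise put $\mathcal A(u,v)=0$. The expectation of $\mathcal A(u,v)$ is $K_s(u-v)$.

Call the outcome \emph{bad} if some difference of points of $S$ equals $h(\nu)$ for a small allowed $\nu$ with $|\supp\nu|>r$. By \eqref{unique}, this has probability at most $\Lambda^2e^{-\sigma r}$.

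Suppose that the outcome is not bad, and add up the vectors $\nu$ along a simple path in $S$. Each partial sum is allowed and has entries bounded by $\Lambda r$. By induction its support has at most $r$ elements. Indeed, after one more edge the support has at most $2r$ elements, so the new sum is small, and the outcome is not bad.

Fix a base point $u_0$ in each connected component. We obtain, for each $u$ in that component, an allowed vector $\tilde u$ with $h(\tilde u)=u-u_0$, $|\supp\tilde u|\le r$ and $\|\tilde u\|_\infty\le\Lambda r$. The differences $\tilde u-\tilde v$ are small and allowed. By \eqref{unique}, two points of one component are joined exactly when $\|\tilde u-\tilde v\|_1\le r$, and then $\nu=\tilde u-\tilde v$.

So $\mathcal A$ differs entrywise by at most $e^{-\sigma r}$ from the block diagonal matrix with blocks $(e^{-\sigma\|\tilde u-\tilde v\|_1})$. That matrix is positive semidefinite, since $e^{-\sigma|x|}$ is a positive definite function on $\br$. For a bad outcome we only use $|\mathcal A(u,v)|\le1$. Taking expectations,
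\begin{align*}
\sum_{u,v}c_uc_vK_s(u-v)&\ge-(\Lambda^2+1)e^{-r/R}\|c\|_1^2\\
&\ge-\Lambda(\Lambda^2+1)e^{-r/R}\|c\|_2^2\ge-\|c\|_2^2
\end{align*}
for large $d_0$, uniformly in $s\ge1$.

\emph{Step 3: a kernel dominated on sparse vectors.} With the notation of Lemma \ref{expo}, let $\Phi(m)=\varphi(\ell(m)/R)$, where $\varphi(\infty)=0$. The function $\Phi$ is even and finitely supported, $\Phi(0)=1$, and $\Phi(1)=0$. Put $p_{l,i}=|a_{l,i}|/\sum_{i'}|a_{l,i'}|$ and define the quadratic forms
$$P(c)=\|c\|_2^2+\sum_{l\ge0}\frac1{n_l}\sum_ip_{l,i}Q_{s_{l,i}}(c),\qquad
P_t=\begin{cases}P,&0\le t\le t_*,\\\|\cdot\|_2^2,&t>t_*.\end{cases}$$
Let $\mathcal S_t=\{c:|\supp c|\le2^t\}$ for $t=0,1,2,\dots$. We have $P(\eb_0)=3$, and Step 2 gives
\begin{equation}\label{mono}
\|c\|_2^2\le P_{t+1}(c)\le P_t(c)\qquad(c\in\mathcal S_t).
\end{equation}
We claim that
\begin{equation}\label{dom}
\|\Phi*c\|_\infty\le3\cdot2^{0.45t}P_t(c)^{1/2}\qquad(c\in\mathcal S_t,\ t\ge0).
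\end{equation}

For $t<20$ this follows from $\|\Phi*c\|_\infty\le\|c\|_1\le2^{t/2}\|c\|_2$.

Let $20\le t\le t_*$ and $v\in\bz$. The form $Q_s$ is positive semidefinite on vectors supported in $\supp c\cup\{v\}$, and $Q_s(\eb_v)=2$. By the Cauchy--Schwarz inequality,
$$|(K_s*c)(v)|\le(2Q_s(c))^{1/2}+\|c\|_2.$$
Choose $l$ so that $n=n_l$ satisfies $t/20<n\le t/10$. Replace $\varphi$ by $\varphi_l$ and use $\sum_ip_{l,i}Q_{s_{l,i}}(c)\le nP(c)$. This gives
$$|(\Phi*c)(v)|\le\bigl(9^n(\sqrt{2n}+1)+2^{1-n}2^{t/2}\bigr)P(c)^{1/2}.$$
The first term in the bracket is at most $18^n\le2^{0.45t}$, and the second is at most $2\cdot2^{0.45t}$.

Finally, let $t>t_*$. For each integer $q\ge0$ there are at most $(2d+1)^q$ integers $m$ with $\ell(m)=q$. Let $l$ be minimal with $\kappa^l\ge R\log(4d+2)$. By Lemma \ref{expo},
$$\|\Phi\|_2\le\|\Phi\|_1\le9^{n_l}\sum_{q\ge0}(2d+1)^q(4d+2)^{-q}=2\cdot9^{n_l}.$$
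Since $\kappa^{51}>2$, we have $n_l\le4(R\log(4d+2))^{51}=o(t_*)$. Thus $\|\Phi\|_2\le2^{0.45t_*}$ for large $d_0$, and \eqref{dom} follows from $\|\Phi*c\|_\infty\le\|\Phi\|_2\|c\|_2$.

\emph{Step 4: the norm.} For $f\in c_{00}(\bz)$ define
$$\|f\|_{(t)}=\sup\{\langle f,\Phi*c\rangle:\ c\in\mathcal S_t,\ P_t(c)\le1\},\qquad\|f\|^2=\sum_{t\ge0}1.9^{-t}\|f\|_{(t)}^2 .$$
By \eqref{dom}, and because $2^{0.9}<1.9$,
$$\|\eb_m\|^2\le9\sum_{t\ge0}(2^{0.9}/1.9)^t=:C_0^2<\infty .$$
So $\|\cdot\|$ is a finite translation invariant seminorm. It is a norm: $\|f\|=0$ implies $\Phi*f=0$, and hence $f=0$, both factors being finitely supported. Testing with $c=-\eb_0/\sqrt3$ at level $t=0$ gives $\|\eb_1-\eb_0\|\ge1/\sqrt3$.

To prove (b), let $c,c'\in\mathcal S_t$. Then $c\pm c'\in\mathcal S_{t+1}$. The parallelogram identity for $P_{t+1}$ and \eqref{mono} give
\begin{align*}
&\langle f+f',\Phi*c\rangle+\langle f-f',\Phi*c'\rangle=\langle f,\Phi*(c+c')\rangle+\langle f',\Phi*(c-c')\rangle\\
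&\qquad\le\bigl(\|f\|_{(t+1)}^2+\|f'\|_{(t+1)}^2\bigr)^{1/2}\bigl(2P_t(c)+2P_t(c')\bigr)^{1/2}.
\end{align*}
Taking the supremum over $P_t(c)+P_t(c')\le1$, we obtain
$$\|f+f'\|_{(t)}^2+\|f-f'\|_{(t)}^2\le2\bigl(\|f\|_{(t+1)}^2+\|f'\|_{(t+1)}^2\bigr).$$
Multiplying by $1.9^{-t}$ and summing over $t$ yields (b).

It remains to estimate $\|\eb_{k_i}-\eb_0\|$. If $\ell(m)$ and $\ell(m+k_i)$ are both finite, they differ by at most $2$, by \eqref{unique}. If exactly one of them is finite, it is at least $r$. We may assume that $e^{-r/R}\le1/R$. Then
$$\sup_m|\Phi(m+k_i)-\Phi(m)|\le\omega_R:=\frac1R+\sup_{|x-y|\le2/R}|\varphi(x)-\varphi(y)|.$$
Together with $\|c\|_1\le2^{t/2}\|c\|_2$ on $\mathcal S_t$ and \eqref{dom}, this gives
$$\|\eb_{k_i}-\eb_0\|^2\le\sum_{t\ge0}1.9^{-t}\min\{2^t\omega_R^2,\ 36\cdot2^{0.9t}\}.$$
The right-hand side depends only on $R$ and tends to $0$ as $R\to\infty$. We choose $R$ so that it is at most $\eta^2$.
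\end{proof}

\begin{theorem}\label{separation}
There is a control with $N=1$, $k(n)=n$, $\hb_n=1/2$ and $0\le\beta_n\le1/2$ which has the following two properties.
\begin{itemize}
\item[(i)] It satisfies $(R)$. Hence it is convergent on Hilbert spaces and on separable uniformly convex Banach lattices with the Opial condition.
\item[(ii)] It violates $(P_Y)$ for some uniformly convex $Y$. Hence, in some uniformly convex space with the Opial condition, \eqref{scheme} has a solution which does not converge weakly, although {\rm(H1)}, {\rm(H2$'$)} and {\rm(H3)} hold with $\lambda_k=\mu_k=1$ and $E-T_1$, $E-I_1$ are demiclosed at zero.
\end{itemize}
\end{theorem}

\begin{proof}
For $i=1,2,\dots$ apply Proposition \ref{norm} with $\tau=i$, $\eta=1/i$, and $n_0$ beyond all the intervals used at earlier stages. Put $\beta_n=1/d_0$ for $n$ in the sets $A_l$ of that stage, and $\beta_n=0$ for those $n$ which belong to no set of any stage.

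The sets $A_l$ follow one another, and each has $\beta$-mass $1$. An interval with $\beta(W)\ge4$ contains two of them. So (a) gives $(R)$, and (i) follows from Theorem \ref{criterion}.

Let $Y$ be the $\ell_2$-sum of the completions of the normed spaces obtained at all stages. Inequality (b) holds in $Y$. Therefore $\min\{\|f+f'\|,\|f-f'\|\}\le\sqrt{3.8}<2$ on its unit ball. By Lemma \ref{facts}(ii), $Y$ has a uniformly convex norm $|\cdot|$ with $|f|\le\|f\|\le C_1|f|$. We equip $Y$ with this norm.

Suppose that $(P_Y)$ holds, and take $\varepsilon=1/(6C_0^2C_1^2)$. The interval $W=(M,(i+1)M]$ of stage $i$ has $\beta(W)=i$, so \eqref{P} applies to it for large $i$. Let $a_m$ be the vector $\eb_m$ of the $i$-th summand for $0\le m<q$, and $a_m=0$ otherwise. By (c),
$$\|a\|^2\le qC_0^2,\qquad D_a(1)\ge\frac{q-1}{3C_1^2},\qquad D_a(k)\le\frac q{i^2}+2kC_0^2\quad\Bigl(k\in\bigcup_lA_l\Bigr).$$
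Divide \eqref{P} by $q$ and let $q\to\infty$. We obtain
$$\frac1{3C_1^2}\le\frac1{6C_1^2}+\frac1{2i},$$
which is false for large $i$. So $(P_Y)$ fails, and Proposition \ref{diverge} completes the proof of (ii).
\end{proof}

\begin{remark}
Steps satisfying \eqref{old} fall under Corollary \ref{explicit}(i), so Theorems \ref{weak} and \ref{strong} contain Theorems 3.4 and 3.5 of \cite{MS}. The processes of \cite{Sun,FK} correspond to $I_j=E$, in which case one may put $\hb_n=1/2$.

Under \eqref{old}, hypothesis (H3) in the cyclic order forces $\sum_k(\lambda_k\mu_k-1)<\infty$. Vanishing steps remove this restriction on the mappings. However slowly $\lambda_k\mu_k\to1$, split $\bn$ into intervals of increasing lengths, all at least $2$, such that $\lambda_{k(n)}\mu_{k(n)}-1\le2^{-i}$ on the $i$-th interval for $i\ge2$. Let $\beta_n$ be the reciprocal of the length of the interval containing $n$, and let $\hb_n=1/2$. Then (H3) holds for summable errors, and Corollary \ref{explicit}(i) applies.
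\end{remark}

\begin{remark}
The criterion depends on the arithmetic of the exponents. Let $N=1$ and $\beta_n=\hb_n=1/2$.

For $k(n)=n(n+1)/2$ we have $k(n+1)-2k(n)+k(n-1)=1$. Since $D_a^{1/2}$ is even and subadditive, $(P_Y)$ holds for every $Y$, although no two exponents are consecutive integers.

For $k(n)=n^2$ the control is not convergent even on Hilbert spaces. Indeed, let $4\mid m$ and $z=-e^{\pi\ii/(2m)}$. Then $z^{(m+q)^2}=e^{\pi\ii q^2/(2m)}$, which tends to $1$ as $m\to\infty$ for each fixed $q$. So $(R)$ fails.
\end{remark}

\begin{thebibliography}{99}

\bibitem{AR} Alon N., Roichman Y., Random Cayley graphs and expanders, {\it Random Structures Algorithms} {\bf 5} (1994), 271--284.

\bibitem{BG} Badea C., Grivaux S., Kazhdan sets in groups and equidistribution properties, {\it J. Funct. Anal.} {\bf 273} (2017), 1931--1969.

\bibitem{BL} Benyamini Y., Lindenstrauss J., {\it Geometric Nonlinear Functional Analysis}, Vol. 1, Amer. Math. Soc., Providence, RI, 2000.

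\bibitem{BKR} Bruck R.E., Kuczumow T., Reich S., Convergence of iterates of asymptotically nonexpansive mappings in Banach spaces with the uniform Opial property, {\it Colloq. Math.} {\bf 65} (1993), 169--179.

\bibitem{Ch} Chaatit F., On uniform homeomorphisms of the unit spheres of certain Banach lattices, {\it Pacific J. Math.} {\bf 168} (1995), 11--31.

\bibitem{CMM} Charikar M., Makarychev K., Makarychev Y., Local global tradeoffs in metric embeddings, {\it SIAM J. Comput.} {\bf 39} (2010), 2487--2512.

\bibitem{D} Day M.M., Some more uniformly convex spaces, {\it Bull. Amer. Math. Soc.} {\bf 47} (1941), 504--507.

\bibitem{En} Enflo P., Banach spaces which can be given an equivalent uniformly convex norm, {\it Israel J. Math.} {\bf 13} (1972), 281--288.

\bibitem{FK} Fukhar-ud-din H., Khan A.R., Convergence of implicit iterates with errors for mappings with unbounded domain in Banach spaces, {\it Int. J. Math. Math. Sci.} {\bf 2005}:10 (2005), 1643--1653.

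\bibitem{GK} Goebel K., Kirk W.A., A fixed point theorem for asymptotically nonexpansive mappings, {\it Proc. Amer. Math. Soc.} {\bf 35} (1972), 171--174.

\bibitem{J} James R.C., Uniformly non-square Banach spaces, {\it Ann. of Math.} {\bf 80} (1964), 542--550.

\bibitem{Ko} Kozlowski W.M., Fixed point iteration processes for asymptotic pointwise nonexpansive mappings in Banach spaces, {\it J. Math. Anal. Appl.} {\bf 377} (2011), 43--52.

\bibitem{MN} Mendel M., Naor A., Nonlinear spectral calculus and super-expanders, {\it Publ. Math. Inst. Hautes \'Etudes Sci.} {\bf 119} (2014), 1--95.

\bibitem{MS1} Mukhamedov F., Saburov M., Weak and strong convergence of an implicit iteration process for an asymptotically quasi-$I$-nonexpansive mapping in Banach space, {\it Fixed Point Theory Appl.} {\bf 2010}, Article ID 719631.

\bibitem{MS} Mukhamedov F., Saburov M., Weak and strong convergence of an implicit iterative process with errors for a finite family of asymptotically quasi $I$-nonexpansive mappings in Banach space, arXiv:1010.3089 (2010).

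\bibitem{OS} Odell E., Schlumprecht Th., The distortion problem, {\it Acta Math.} {\bf 173} (1994), 259--281.

\bibitem{O} Opial Z., Weak convergence of the sequence of successive approximations for nonexpansive mappings, {\it Bull. Amer. Math. Soc.} {\bf 73} (1967), 591--597.

\bibitem{P} Pisier G., Complex interpolation between Hilbert, Banach and operator spaces, {\it Mem. Amer. Math. Soc.} {\bf 208} (2010), no. 978.

\bibitem{R} Reich S., Weak convergence theorems for nonexpansive mappings in Banach spaces, {\it J. Math. Anal. Appl.} {\bf 67} (1979), 274--276.

\bibitem{Schu} Schu J., Weak and strong convergence to fixed points of asymptotically nonexpansive mappings, {\it Bull. Austral. Math. Soc.} {\bf 43} (1991), 153--159.

\bibitem{Sh} Shahzad N., Generalized $I$-nonexpansive maps and best approximations in Banach spaces, {\it Demonstratio Math.} {\bf 37} (2004), 597--600.

\bibitem{Sun} Sun Z.H., Strong convergence of an implicit iteration process for a finite family of asymptotically quasi-nonexpansive mappings, {\it J. Math. Anal. Appl.} {\bf 286} (2003), 351--358.

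\bibitem{TX} Tan K.K., Xu H.K., Approximating fixed points of nonexpansive mappings by the Ishikawa iteration process, {\it J. Math. Anal. Appl.} {\bf 178} (1993), 301--308.

\bibitem{Xu} Xu H.K., Inequalities in Banach spaces with applications, {\it Nonlinear Anal.} {\bf 16} (1991), 1127--1138.

\bibitem{XO} Xu H.K., Ori R.G., An implicit iteration process for nonexpansive mappings, {\it Numer. Funct. Anal. Optim.} {\bf 22} (2001), 767--773.

\bibitem{SR} {\it A super-reflexive Banach space whose unit sphere does not uniformly embed into Hilbert space}, preprint, arXiv:2612.22918 (2026).

\end{thebibliography}

\end{document}
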